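# A reliable method for deciding that the minimum of a unimodal function has been found, without calculating derivatives

Claude

*Autonomous unpublished manuscript*

*A randomized criterion is given for deciding that a point lies within a distance $\varepsilon$ of the minimum of a function of $n$ variables. It needs two further minimizations, which may be made by any method, and four function values. If the function is non-decreasing along every ray from its minimum, and in particular if it is convex, the probability of a false acceptance is at most a prescribed $\delta$, although no constant of the function is known. A procedure based on the criterion stops after $O(n\sqrt\kappa\log\{n\kappa(1+R/\varepsilon)/\delta\})$ exact function values when the function is smooth and strongly convex. Here $\kappa$ is the condition number and $R$ is the initial error, and neither is supplied. If $\kappa\ge256$, and $n$ exceeds a constant multiple of $\kappa^3$ times this logarithm, no method that is reliable on quadratics can improve on the bound by more than a constant factor, even with exact line searches and however small $R$ may be.*

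## 1. Introduction

Anyone who minimizes a function wants to be told when the variables are correct to the accuracy requested. A small step, a small decrease or a small gradient does not give this assurance, because there may be a direction in which the function is almost level. Powell (1964, Section 6) considered the matter, and believed that no criterion could be effective for all functions with continuous second derivatives. His remedy was to displace the computed point and minimize again. He offered no proof, and he named the stopping criterion as one of the two unsatisfactory features of his method.

The usual guarantees depend on information that the user seldom has. A gradient bounds the error only when a constant of strong convexity, or of growth, is known. The certificates of Nemirovski, Onn and Rothblum (2010) bound the error in the function value over a known bounded region. Methods that estimate the constants as they proceed (Nesterov, 2013; Lan, Ouyang and Zhang, 2023) finish with a small gradient, but do not establish the distance to the minimum. For linear problems more can be done. Dixon (1983) bounds the inverse of a matrix by solving equations with a random right-hand side, Dumas and Kaltofen (2014) certify non-singularity in a similar way, and Kenney and Laub (1994) estimate first-order sensitivity by random perturbations. The criterion given here combines this idea with Powell's repeated minimization. Its proof uses no linearization, and does not even require the function to be continuous.

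Call $z$ a *centre* of $f:\mathbb R^n\to\mathbb R$ if $f$ is non-decreasing along every ray from $z$. Each minimizer of a convex or quasi-convex function is a centre. A *method* is given $x_0$, $\varepsilon>0$ and $0<\delta\le1/10$. It may use random numbers, and it either continues for ever or stops with a point $a$. It is *reliable* on $f$ if the probability that it stops with $a$ further than $\varepsilon$ from some centre is at most $\delta$.

A method will be described that is reliable on every function having a centre. Suppose that $f$ is strongly convex with constant $\mu$, that its gradient has Lipschitz constant $L$, and that $|x_0-z|\le R$. Put

$$\kappa=L/\mu,\qquad \Gamma=\log\{n(1+R/\varepsilon)/\delta\}.$$

Then the method stops after $O(n\sqrt\kappa\,(\Gamma+\log\kappa))$ function values. The greater part of the work lies in proving that every method which is reliable on positive definite quadratics needs a constant multiple of $n\sqrt\kappa\,\Gamma$ values, provided that $\kappa\ge256$ and $n\ge C\kappa^3\Gamma$. In this range, therefore, the cost of merely confirming a correct answer is of order $n\sqrt\kappa\log(n/\delta)$.

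The nearest lower bounds concern the cost of reaching a minimum. Dorn et al. (2026) prove that order $n\min(n,\sqrt\kappa)$ exact values are needed for quadratics. They obtain a logarithmic dependence on the accuracy by a separate construction, and leave the joint dependence open. Such bounds vanish if the starting point is already accurate. When information is obtained through whole matrix-vector products, Simchowitz, El Alaoui and Recht (2018) prove that the Lanczos method is optimal for eigenvectors in high dimensions, and Shamir (2026) gives a lower bound for linear equations. The use of a random matrix with a hidden term of rank one is taken from the first of these papers. Scalar measurements, such as function values, allow much more adaptation. They have been studied by Needell, Swartworth and Woodruff (2022) for tests of definiteness, and by Kacham and Woodruff (2023), who bound the number of adaptive rounds.

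The criterion is stated in Section 2 and justified in Section 3. Section 4 examines Powell's remedy and his belief. The complete procedure is set out in Section 5, and its cost is bounded in Section 6. The lower bound is stated in Section 7 and proved in Sections 8 and 9, and Section 10 discusses what remains to be done.

Throughout, arithmetic is exact, and all functions and decision rules are Borel measurable. The letter $C$ denotes positive absolute constants, not always the same. Frequent use is made of the elementary inequality

$$P(|\xi\cdot u|\le s)\le s\sqrt n, \tag{1}$$

where $u$ is a fixed unit vector and $\xi$ is uniformly distributed on the unit sphere.

## 2. How the criterion is applied

Let $a$ be the point to be tested, and put $\eta=\delta/(11n)$ and $r=\eta\varepsilon/2$. The steps are as follows.

(i) Draw $\xi$ uniformly from the unit sphere.

(ii) By any means choose numbers $t,h>0$ and points $p_+,p_-$ satisfying

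$$|p_\pm-a|+h\le r, \tag{2}$$

and define $f_\pm(x)=f(x)\mp t\,\xi\cdot x$.

(iii) Draw $w$ uniformly from the unit ball, and accept $a$ if, for both signs,

$$|f_\pm(p_\pm+hw)-f_\pm(p_\pm)|\le\eta^2th. \tag{3}$$

The intention is that $p_\pm$ should be found by minimizing the tilted functions $f_\pm$. For a quadratic with Hessian $A$ this gives $p_\pm=z\pm tA^{-1}\xi$, which is Dixon's calculation. Nothing is assumed about step (ii), however. It may be entrusted to Powell's procedure, to a model of $f$, or to a method that has no convergence theory.

## 3. Proof that the criterion is reliable

**Theorem 1.** *If $f$ has a centre $z$ with $|a-z|\ge\varepsilon$, the probability that $a$ is accepted is at most $\delta$, however step (ii) is carried out.*

Write $u(x)=(x-z)/|x-z|$. If $|x-a|\le r$, then $|u(x)-u(a)|\le2r/\varepsilon=\eta$. By (1), $|\xi\cdot u(a)|\ge2\eta$ except with probability $2\eta\sqrt n$. Suppose that $\xi\cdot u(a)\le-2\eta$; in the other case $f_-$ is used instead of $f_+$. Then $\xi\cdot u(x)\le-\eta$ whenever $|x-a|\le r$. Hence two points of this ball that lie on one ray from $z$ satisfy

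$$|f_+(x)-f_+(x')|\ge\eta t|x-x'|.$$

Let $B$ be the ball of radius $h$ about $p_+$, and let $X$ be the part of $B$ on which $|f_+(x)-f_+(p_+)|\le\eta^2th$. By (2), $X$ meets each ray from $z$ in a set of diameter at most $2\eta h$. Therefore its images under the maps

$$x\mapsto x+3j\eta h\,u(x),\qquad j=0,1,\ldots,\lfloor1/(3n\eta)\rfloor,$$

are disjoint. Polar co-ordinates about $z$ show that each image has at least the volume of $X$. They all lie within $h(1+1/n)$ of $p_+$, so

$$\operatorname{vol}X/\operatorname{vol}B\le3n\eta\,(1+1/n)^n\le9n\eta .$$

Because $w$ is drawn after step (ii), this bounds the conditional probability of (3). Finally $2\eta\sqrt n+9n\eta\le\delta$. ∎

A finite convex function that has no minimum is monotonic along all lines in some fixed direction. The proof applies to it with $u(x)$ constant, so for convex functions the criterion also tests whether a minimum exists.

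The next theorem shows that an accurate point can be accepted even if the Hessian at the minimum is singular.

**Theorem 2.** *Let $f$ be differentiable near a strict local minimum $z$, and let $|a-z|<r$. For every $\xi$ and all sufficiently small $t$, there are local minima $p_\pm$ of $f_\pm$ for which (2) and (3) hold for all $w$, provided that $h$ is sufficiently small.*

Take a small closed ball about $z$, contained in $\{x:|x-a|<r\}$, on whose boundary $f>f(z)$. When $t$ is small, the least values of $f_\pm$ on this ball occur at interior points $p_\pm$. The gradients vanish there, so the left-hand side of (3) is $o(h)$, uniformly in $w$. ∎

## 4. Powell's remedy and his belief

Powell restarted from a point displaced by a fixed vector. If a random displacement is used with both signs, his test becomes valid for every iteration that does not move away from solutions.

**Theorem 3.** *Let $\alpha=\delta/(2\sqrt n)$ and $\rho=2\alpha\varepsilon$, and let $\xi$ be uniform on the unit sphere. Suppose that an iteration never increases the distance to $z$, and that it is started from each of $a\pm\rho\xi$. If $|a-z|\ge\varepsilon$, the probability that both sequences come within $\alpha\rho$ of $a$ is at most $\delta$.*

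Put $D=|a-z|$ and $u=(a-z)/D$. If the sequence that starts nearer to $z$ comes within $\alpha\rho$ of $a$, then

$$(D-\alpha\rho)^2\le D^2-2\rho D|\xi\cdot u|+\rho^2 .$$

Hence $|\xi\cdot u|\le\alpha+\rho/(2D)\le2\alpha$, and (1) applies. ∎

The hypothesis holds for the iterates of any non-expansive map that fixes $z$, including the proximal point and Douglas–Rachford iterations (Bauschke and Combettes, 2011). Searches along co-ordinate directions need not satisfy it, which is a reason for preferring Theorem 1.

Powell's belief is correct, even for randomized methods and for functions that have only one stationary point. The proof is a version of the familiar argument that hides a feature between the points of evaluation.

**Theorem 4.** *Let $n\ge2$, and suppose that a method using function values stops with probability one on some positive definite quadratic. For any $D,\beta>0$ there is an infinitely differentiable function, whose only stationary point is a non-degenerate global minimum $z$, on which the method stops with $|a-z|>D$ with probability at least $1-\beta$.*

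Let the quadratic be $f_0$, with minimum $z_0$, and choose $D_0$ so that $P(|a-z_0|>D_0)<\beta/2$ when the method is applied to it. Only countably many open rays from $z_0$ have a positive probability of containing a point of evaluation. Take $z$ on some other ray, with $|z-z_0|>D+D_0$. If $U$ is a sufficiently thin convex open neighbourhood of the segment $[z_0,z]$, the probability of an evaluation in $U\setminus\{z_0\}$ is less than $\beta/2$.

Subtract from $f_0$ a smooth function that is supported in $U$, is positive at $z_0$, and is so small that the result $f_1$ still has a positive definite Hessian. Then $U$ contains the minimum $z_1$ of $f_1$, and also a different point $z_2$ with $f_1(z_2)=f_0(z_0)$. Since $n\ge2$, there is a diffeomorphism $\Phi$, equal to the identity outside $U$, with $\Phi(z)=z_1$ and $\Phi(z_0)=z_2$. The function $f_1\circ\Phi$ agrees with $f_0$ outside $U\setminus\{z_0\}$, so it has the required properties. ∎

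## 5. Ensuring that the criterion is met quickly

A subroutine is needed that makes a gradient small, using function values only. Nesterov's (2004) accelerated iteration will be used, with difference quotients and with the customary doubling of estimated constants. No novelty is claimed for these devices.

The data are a function $\phi$, a starting point, a tolerance $\tau$, and numbers $\ell>0$ and $K\ge1$. Initially $M=\nu=\ell$. A *run* begins with $x$ and $v$ at the starting point, and with

$$q=\sqrt{\nu/(2M)},\qquad\beta=q\tau/8,\qquad\Delta=2\beta/(M\sqrt n).$$

It repeats the following step.

(i) Put $y=(x+qv)/(1+q)$, and form the central difference gradient $g$ of $\phi$ at $y$ with increment $\Delta$. If $\phi(y+\Delta e_i)-2\phi(y)+\phi(y-\Delta e_i)>M\Delta^2$ for some co-ordinate vector $e_i$, double $M$ and begin a new run.

(ii) If $|g|\le\tau/2$, return $y$.

(iii) If $\phi(y-g/M)>\phi(y)-|g|^2/(2M)$, double $M$ and begin a new run.

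(iv) Replace $x$ by $y-g/M$, and $v$ by $(1-q)v+qy-(q/\nu)g$.

Let $g_0$ be the first $g$ of the run. If more than $2q^{-1}\log\{3|g_0|/(q\tau)\}$ steps are completed, $\nu$ is halved and a new run is begun. The subroutine gives up as soon as $M/\nu>16K$.

The main procedure calculates

$$\ell=\{f(x_0+\varepsilon e_1)-2f(x_0)+f(x_0-\varepsilon e_1)\}/\varepsilon^2,$$

replacing it by 1 if it is not positive. Its $j$th stage, for $j=1,2,\ldots$, is as follows.

(a) Put $K=4^j$. Define $\eta$ and $r$ as in Section 2, with $2^{-j}\delta$ in place of $\delta$, and put $t=r\ell/(8K)$ and $h=\eta^2t/(K\ell)$.

(b) Obtain $a$ by applying the subroutine to $f$, from $x_0$, with tolerance $t$.

(c) Draw $\xi$. Obtain $p_\pm$ by applying the subroutine to $f_\pm$, from $a$, with tolerance $\eta^2t/2$.

(d) If (2) holds, draw $w$, and if (3) also holds, stop with $a$.

If the subroutine gives up, or if (2) or (3) fails, the next stage is begun.

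## 6. Proof that the procedure is efficient

**Theorem 5.** *The procedure is reliable on every function that has a centre. If $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and its minimum is within $R$ of $x_0$, the procedure is certain to stop within $Cn\sqrt\kappa\,(\Gamma+\log\kappa)$ function values.*

Reliability follows by applying Theorem 1 to each stage, conditionally on its point $a$, because $\sum2^{-j}\delta=\delta$.

For the second assertion note that $\mu\le\ell\le L$. Let $\phi$ be $f$, $f_+$ or $f_-$, let $z_*$ be its minimum, and let $G$ be the length of its gradient at the starting point of the subroutine. By convexity each partial derivative lies between the forward and backward difference quotients. Therefore $|g-\nabla\phi(y)|\le\beta$ once (i) has been passed, and a returned point satisfies $|\nabla\phi|\le\tau$.

If (iii) is reached, then $\beta\le|g|/4$, so

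$$\phi(y-g/M)\le\phi(y)-\Big(\frac34-\frac{L}{2M}\Big)\frac{|g|^2}{M}.$$

Thus neither (i) nor (iii) doubles $M$ when $M\ge2L$, and $M<4L$ throughout.

Next suppose that $\nu\le\mu/2$. For every $x'$,

$$\phi(x')\ge\phi(y)+g\cdot(x'-y)+\tfrac12\nu|x'-y|^2-\beta^2/(2\nu). \tag{4}$$

Let $v^+$ be the new value of $v$. The convexity of the squared norm and the identity $q(y-v)=x-y$ give

$$\tfrac12\nu|v^+-z_*|^2\le\tfrac12(1-q)\nu|v-z_*|^2+q\{g\cdot(z_*-y)+\tfrac12\nu|z_*-y|^2\}+(1-q)\,g\cdot(x-y)+\frac{|g|^2}{4M}.$$

Apply (4) at $z_*$ and at $x$, and add the inequality verified in (iii). The quantity $\Psi=\phi(x)-\phi(z_*)+\frac12\nu|v-z_*|^2$ is found to satisfy

$$\Psi^+\le(1-q)\Psi+\frac{\beta^2}{2\nu}-\frac{|g|^2}{4M}\le(1-q)\Psi-\frac{\tau^2}{20M}.$$

Initially $\Psi\le G^2/(2\nu)$, and $G\le5|g_0|/4$ if any step is completed. As $\Psi\ge0$, the completion of $k\ge1$ steps implies

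$$e^{qk}\le5G^2/(q\tau)^2\le\{3|g_0|/(q\tau)\}^2 .$$

Hence $\nu$ is not halved, and so $\nu>\mu/4$ throughout.

It follows that the subroutine does not give up if $K\ge\kappa$. For any $K$, each new run multiplies $1/q$ by $\sqrt2$, and $1/q\le\sqrt{32K}$. The number of values used is therefore at most $Cn\sqrt K\log\{2K(1+G/\tau)\}$. In (b) we have $G\le LR$, and in (c) we have $G\le2t$. Thus a stage with $K\le4\kappa$ costs at most $Cn\sqrt K(\Gamma+\log\kappa)$.

Consider the first stage for which $K\ge\kappa$. Here $t\le\mu r/8$, so $|a-z|\le r/8$. Also $|\nabla f(p_\pm)|\le2t$, so $|p_\pm-z|\le r/4$. Since $h\le r/8$, (2) holds. The left-hand side of (3) is at most $\frac12\eta^2th+\frac12Lh^2$, and $L\le K\ell$, so (3) holds for all $w$. The procedure stops at this stage or earlier, and the costs form a geometric series. ∎

## 7. The least cost of a reliable method

For the lower bound a method is allowed more than function values. A *measurement* of a quadratic is the value of any linear function of its coefficients, chosen in the light of earlier answers. A function value, a directional derivative or an element of the Hessian is one measurement. An exact line search can be made with three.

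**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge256$, $R>0$ and $n\ge C\kappa^3\Gamma$. Suppose that a method is reliable on all positive definite quadratics. Suppose also that it stops within $N$ measurements, with probability at least $3/4$, whenever the eigenvalues of the Hessian lie in $[1,\kappa]$ and $|z-x_0|\le R$. Then*

$$N\ge n\sqrt\kappa\,\Gamma/C .$$

This will be deduced from a theorem about a $d\times d$ matrix $W$. Its spectral norm is written $\|W\|$ and its Frobenius norm $|W|$. A measurement of $W$ is a number $\langle Q,W\rangle=\operatorname{tr}Q^TW$. A *test* makes measurements, adaptively and with the help of random numbers, and then accepts or rejects.

**Theorem 7.** *Let $0<\gamma\le1/4$, $0<\delta\le1/5$, $0<\zeta\le1$ and $\gamma^4d\ge C\log(1/\delta)$, where $C$ is a sufficiently large absolute constant. Suppose that for each $c$ between $(2+\frac45\gamma^2)\sqrt d$ and $(2+2\gamma^2)\sqrt d$ there is a test $T_c$, making at most $N$ measurements, which accepts*

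*(A) with probability at least $3/5$ whenever $\|W\|\le(2+\frac12\gamma^2)\sqrt d$, and*

*(B) with probability at most $\delta$ whenever $c-\zeta\le\|W\|<c$.*

*Then $N\ge(C\gamma)^{-1}d\log(\gamma^4d/\delta)$.*

It is essential that (B) is required only on an arbitrarily thin shell. Matrices beyond the shell correspond to indefinite quadratics, on which a minimization method may behave as it pleases.

To deduce Theorem 6, take $x_0=0$, $d=\lfloor n/2\rfloor$ and $\gamma=4/\sqrt\kappa$. Put

$$A=\frac{1}{0.3\,\gamma^2\sqrt d}\left\{cI-\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\right\},$$

the block matrix being bordered by zeros if $n$ is odd. The test $T_c$ draws $b$ uniformly from the sphere of radius $R$, and applies the method to $\frac12x^TAx-b\cdot x$. It accepts if the method stops within $N$ measurements at a point satisfying

$$|a|\le R+\varepsilon,\qquad|Aa-b|\le\kappa\varepsilon .$$

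At most $N+n$ measurements of $W$ are made.

In case (A) the eigenvalues of $A$ lie in $[1,\kappa]$, so $|z|\le R$, and the probability of acceptance is at least $3/4-\delta>3/5$.

In case (B), $A$ is positive definite and has a unit eigenvector $u$ whose eigenvalue is at most $\zeta$. Hence $|z|\ge|b\cdot u|/\zeta$. By (1), if $\zeta$ is small enough, then $|z|>R+2\varepsilon$ except with probability $\delta$. Reliability now bounds the probability of acceptance by $2\delta$. Acceptance also implies $|b\cdot u|\le\kappa\varepsilon+\zeta(R+\varepsilon)$, which is at most $2\kappa\varepsilon$ for small $\zeta$. Thus (B) holds, for a $\zeta$ independent of $c$ and $W$, with

$$\delta'=\min\{2\delta,\ 2\sqrt n\,\kappa\varepsilon/R\}$$

in place of $\delta$.

Since $\kappa\le n^{1/3}$, we have $\gamma^4d\ge n/\kappa^2\ge n^{1/3}$ and $\log(1/\delta')\le\Gamma\le3\log(n/\delta')$. Theorem 7 applies, and gives $N+n\ge n\sqrt\kappa\,\Gamma/C$. The term $n$ may be absorbed, because $\Gamma\ge\log n$ is large. ∎

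## 8. How slowly a hidden direction is learnt

In this section and the next the hypotheses of Theorem 7 are in force, so $d$ and $\gamma^2\sqrt d$ are large. There is nothing to prove if $N>d^2$. By orthogonalizing, and adding idle measurements, we may suppose that a test uses exactly $N$ orthonormal matrices $Q_1,\ldots,Q_N$. Let $\Pi$ be the orthogonal projection on their span, and let $\mathcal F_j$ be generated by the test's random numbers and the first $j$ answers.

Let $P_\theta$ and $E_\theta$ refer to the model

$$W=G+\theta S,\qquad S=uv^T/\sqrt d,$$

where the elements of $G$, $u$ and $v$ are independent standard normal variables. The $j$th answer is

$$Y_j=\theta\langle Q_j,S\rangle+g_j,\qquad g_j=\langle Q_j,G\rangle .$$

By orthonormality, $g_j$ is standard normal given $u$, $v$ and $\mathcal F_{j-1}$. Given $u$, $v$ and $\mathcal F_N$, the matrix $G-\Pi G$ is standard normal on the kernel of $\Pi$.

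The first lemma is a finite-dimensional form of a known transition in the largest singular value (Benaych-Georges and Nadakuditi, 2012). It is proved by standard methods.

**Lemma 1.** *Let $0\le t\le\sqrt d$. If $0\le\theta\le1$, then $P_\theta(\|W\|>2\sqrt d+t)\le Ce^{-t^2/C}$. If $1+d^{-1/2}\le\theta\le2$, then*

$$P_\theta\big(\big|\,\|W\|-(\theta+\theta^{-1})\sqrt d\,\big|>t\big)\le Ce^{-t^2/C}.$$

Given $u$ and $v$, $\|W\|$ is distributed as $\|G+se_1e_1^T\|$ with $s=\theta|u||v|/\sqrt d$. This is a 1-Lipschitz function of $G$ and of $s$. Gaussian concentration, applied to $G$, $|u|$ and $|v|$, gives deviations of the stated size from

$$m(\theta)=E\|G+\theta\sqrt d\,e_1e_1^T\|.$$

It remains to estimate $m$, which is even and convex, and hence non-decreasing for $\theta\ge0$.

Put $s=\theta\sqrt d$. By the Sudakov–Fernique inequality, $m(\theta)$ is at most the expected maximum of $g\cdot x+g'\cdot y+sx_1y_1$ over unit vectors $x,y$, where $g,g'$ are independent standard normal vectors. Now $x_1y_1\le\frac12(x_1^2+y_1^2)$, and

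$$g\cdot x+\tfrac12sx_1^2\le|g\cdot e_1|+|g|\sqrt{1-x_1^2}+\tfrac12sx_1^2\le|g\cdot e_1|+\tfrac12s+|g|^2/(2s).$$

Therefore $m(\theta)\le(\theta+\theta^{-1})\sqrt d+2$ for $\theta\geq 1$.

For the opposite bound, reduce $G$ to tridiagonal form by orthogonal transformations on the left and the right that fix $e_1$. The diagonal elements have mean zero. The $(j,j+1)$ and $(j+1,j)$ elements have the $\chi$ distribution with $d-j$ degrees of freedom, whose mean is at least $\sqrt{d-j-1}\ge\sqrt d\,\{1-(j+1)/d\}$. Multiply on both sides by the vector with components $\sqrt{1-\theta^{-2}}\,\theta^{1-j}$, whose length is at most one. This gives

$$m(\theta)\ge\sqrt d\,(1-\theta^{-2})\Big\{\theta+2\sum_{j\ge1}\Big(1-\frac{j+1}d\Big)\theta^{1-2j}\Big\}\ge(\theta+\theta^{-1})\sqrt d-\frac4{\sqrt d\,(\theta-\theta^{-1})},$$

where the terms added for $j\ge d$ are negative. The last fraction is at most 4. ∎

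The progress of a test will be measured by

$$\sigma_j=\frac1d\sum_{i\le j}E_\theta\big(|Q_iv|^2+|Q_i^Tu|^2\big)\qquad\text{and}\qquad V=|\Pi S|^2 .$$

**Lemma 2.** *For every test,*

$$\sigma_N\le\frac{2N}{\gamma d}\quad\text{if }\theta=1-\gamma,\qquad\quad\sigma_N\le\gamma^{-2}e^{3+100\gamma N/d}\quad\text{if }\theta=1+\gamma .$$

*In both cases $P_\theta(V>500\sigma_N)\le0.02$.*

The point of the model is that it becomes linear in either hidden vector when the other is known. Put

$$\hat u_j=E(u\mid v,\mathcal F_j),\qquad\hat v_j=E(v\mid u,\mathcal F_j),\qquad s_j=E|\hat u_j|^2+E|\hat v_j|^2 .$$

By Bayes' formula, the distribution of $u$ given $v$ and $\mathcal F_j$ is normal, with covariance

$$\Sigma_j=\Big(I+\frac{\theta^2}d\sum_{i\le j}Q_ivv^TQ_i^T\Big)^{-1}\preceq I .$$

We have $E|\hat u_j|^2=d-E\operatorname{tr}\Sigma_j$, and the $i$th measurement reduces the trace by at most $\theta^2|Q_iv|^2/d$. The same holds with $u$ and $v$ exchanged. Consequently

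$$s_k-s_j\le\theta^2(\sigma_k-\sigma_j)\quad(j\le k),\qquad s_0=\sigma_0=0. \tag{5}$$

Moreover every $\mathcal F_k$-measurable matrix $B\succeq0$ satisfies

$$E(v^TBv\mid u,\mathcal F_k)\le\hat v_k^TB\hat v_k+\operatorname{tr}B, \tag{6}$$

and there is a corresponding inequality for $u$.

Let $B_j=\sum_{i\le j}Q_i^TQ_i$. Its trace is $j$. Also $B_j\preceq dI$, because Bessel's inequality gives

$$x^TB_jx=\sum_{l=1}^d\sum_{i\le j}\langle Q_i,e_lx^T\rangle^2\le d|x|^2 .$$

The matrix $\sum_{i\le j}Q_iQ_i^T$ has the same two properties. Hence (5) and (6) yield

$$\sigma_N\le s_N+2N/d\le\theta^2\sigma_N+2N/d,$$

which proves the first assertion.

When $\theta>1$ we use the fact that most of the allowance $dI$ has already been spent in the direction $\hat v_j$. For $j<k$ put $D=B_k-B_j$, so that $D\preceq dI-B_j$ and $\|D\|\le\operatorname{tr}D=k-j$. By (6),

$$E\,v^TDv\le(k-j)+2E\,\hat v_j^T(dI-B_j)\hat v_j+2(k-j)E|\hat v_k-\hat v_j|^2 .$$

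By (6) again, $E\,\hat v_j^TB_j\hat v_j\ge E\,v^TB_jv-j$. Since $\hat v_j$ is a martingale, $E|\hat v_k-\hat v_j|^2=E|\hat v_k|^2-E|\hat v_j|^2$. Adding the corresponding inequality for $u$, we obtain

$$\sigma_k-\sigma_j\le\frac{4k}d+2(s_j-\sigma_j)+\frac{2(k-j)}d(s_k-s_j).$$

Let $\theta=1+\gamma$ and $k-j\le d/8$. By (5) the last term is at most $\frac12(\sigma_k-\sigma_j)$, and $s_j-\sigma_j\le(\theta^2-1)\sigma_j$. Therefore

$$\sigma_k\le(1+9\gamma)\sigma_j+8k/d .$$

Divide the measurements into $b$ such blocks, where $8N/d\le b\le1+9N/d$. Then $\sigma_N\le b^2e^{9\gamma b}\le\gamma^{-2}e^{11\gamma b}$, which gives the second assertion.

Finally, $\Sigma_N\preceq I$ and Bessel's inequality imply

$$E(V\mid v,\mathcal F_N)\le\big(|\hat u_N|^2|v|^2+v^TB_Nv\big)/d .$$

The expectation of $V$ over the event $|v|^2\le2d$ is thus at most $2s_N+\sigma_N\le5\sigma_N$. This event has probability at least $0.99$, and Markov's inequality completes the proof. ∎

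The next lemma shows that a test which has learnt little about $u$ and $v$ cannot even tell that they are present.

**Lemma 3.** *If $\theta=1+\gamma$ and $\sigma_N\le\sqrt d/100$, the probabilities of acceptance under $P_\theta$ and $P_0$ differ by at most $1/5$.*

Let $H=E(uv^T\mid\mathcal F_N)=E(\hat u_Nv^T\mid\mathcal F_N)$. For a matrix $Q$ with $|Q|=1$, the Cauchy–Schwarz inequality and (6) give

$$\langle Q,H\rangle^2\le E(|\hat u_N|^2\mid\mathcal F_N)\,\{1+E(|\hat v_N|^2\mid\mathcal F_N)\}.$$

Hence $E|H|\le\frac12(1+s_N)\le\frac12+\sigma_N$.

Now let the answers be revealed continuously. Write $Y_j=Z_j-Z_{j-1}$, where

$$dZ_t=\theta\langle Q_{\lceil t\rceil},S\rangle\,dt+d\beta_t,\qquad0\le t\le N,$$

and $\beta$ is a Brownian motion independent of $u$, $v$ and the test's random numbers. Let $H_t$ be the expectation of $uv^T$ given those numbers and the path of $Z$ up to time $t$. It is a martingale, continuous by Bay' formula, and $H_0=0$. Also $H_N=H$, because the bridges between integer times are independent of $u$, $v$ and the answers.

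Put $m_t=\theta d^{-1/2}\langle Q_{\lceil t\rceil},H_t\rangle$. The innovation theorem (Kailath, 1969; Liptser and Shiryaev, 2001, Chapter 7) applies because the drift is square integrable. It states that $Z_t-\int_0^tm_s\,ds$ is a Brownian motion for the observed filtration under $P_\theta$, and that the likelihood ratio of the observations up to time $t$, relative to $P_0$, is

$$\Lambda_t=\exp\Big(\int_0^tm_s\,dZ_s-\tfrac12\int_0^tm_s^2\,ds\Big).$$

Let $T$ be the first time at which $|H_t|=\sqrt d/10$, or $N$ if there is none. Doob's inequality gives

$$P_\theta(T<N)\le10E|H|/\sqrt d\le0.1+5/\sqrt d .$$

On the event $t<T$, $H_t$ is the conditional expectation of $H_T$, and $Q_{\lceil t\rceil}$ is already known. The inequalities of Jensen and Bessel therefore give

$$E_\theta\log\Lambda_T=\tfrac12E_\theta\int_0^Tm_t^2\,dt\le\frac{\theta^2}{2d}E_\theta\sum_{j=1}^N\langle Q_j,H_T\rangle^2\le\frac{\theta^2}{200}.$$

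Consider the law of the observations that has density $\Lambda_T$ relative to $P_0$. Its total variation distance from $P_\theta$ is at most $P_\theta(T<N)$. By Pinsker's inequality its distance from $P_0$ is at most $\theta/20\le1/16$. The sum is less than $1/5$. ∎

## 9. Proof that no method is faster

The random matrices seldom fall in the shell of condition (B). They will be moved through it along a path that the test cannot see.

**Lemma 4.** *Let $\theta_1=\theta_0+\tau$, where $\tau>0$, and let $\bar V>0$. Suppose that*

$$P_{\theta_0}(\|W\|\ge c_0-1)\le0.01,\qquad P_{\theta_1}(\|W\|\le c_0+1)\le\delta .$$

*Suppose that, for each $c\in[c_0,c_0+1]$, the test $T_c$ satisfies (B) and*

$$P_{\theta_0}(T_c\text{ accepts},\ V\le\bar V)\ge\tfrac12 .$$

*Then $\tau^2\bar V\ge\log(1/\delta)-10$.*

Let $\chi$ be zero below $c-\zeta$, one above $c$, and linear in between. Take $\chi'=1/\zeta$ on $[c-\zeta,c)$ and zero elsewhere. At any fixed argument, the integral of $\chi'$ with respect to $c$ is one. We can therefore fix $c\in[c_0,c_0+1]$ so that

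$$\int_{\theta_0}^{\theta_1}E_\theta\,\chi'(\|W\|)\,d\theta\le\tau . \tag{7}$$

Apply $T_c$ under $P_{\theta_0}$, and for $0\le s\le\tau$ define

$$W_s=W+s(S-\Pi S),\qquad U=\sum_jg_j\langle Q_j,S\rangle,\qquad J_s=\exp(sU-\tfrac12s^2V).$$

The matrix $W_s$ produces the same measurements, answers and decision as $W$. Given $u$, $v$ and the random numbers, $J_s$ is the likelihood ratio of the answers under $\theta_0+s$ and $\theta_0$. Given the answers as well, changing $\theta_0$ to $\theta_0+s$ translates the distribution of $W$ by $s(S-\Pi S)$. Thus

$$E_{\theta_0}\{J_sF(W_s)\}=E_{\theta_0+s}F(W) \tag{8}$$

for every non-negative $F$, which may also depend on $u$, $v$ and the random numbers.

Let $\Omega$ be the event that the test accepts, $V\le\bar V$, $|U|\le3\sqrt{\bar V}$ and $\|W\|<c_0-1$. The partial sums of $U$ form a martingale whose conditional variances sum to $V$. Stopping it before this sum exceeds $\bar V$, and using Chebyshev's inequality, we find

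$$P_{\theta_0}(\Omega)\ge\tfrac12-\tfrac19-0.01>\tfrac13 .$$

Put $\omega=\tau\sqrt{\bar V}$. On $\Omega$ every $J_s$ is at least $J_*=\exp(-3\omega-\frac12\omega^2)$.

Let $D(W)$ be the positive part of the directional derivative of the spectral norm at $W$ in the direction $S$. On $\Omega$ we have $\|\Pi S\|\le\sqrt{\bar V}$, so the right derivative of $\|W_s\|$ is at most $D(W_s)+\sqrt{\bar V}$. Either the path ends below $c$ or it crosses the whole shell. Hence, on $\Omega$,

$$1\le\mathbf 1\{\|W_\tau\|<c\}+\int_0^\tau\chi'(\|W_s\|)\{D(W_s)+\sqrt{\bar V}\}\,ds .$$

Multiply by $J_*$, take expectations over $\Omega$, and use (8). In the integral the matrix lies in the shell and is accepted. Conditionally on $W$, $u$ and $v$, acceptance then has probability at most $\delta$, by (B). It follows that

$$\tfrac13J_*\le\delta+\delta\int_{\theta_0}^{\theta_1}E_\theta\big[\chi'(\|W\|)\{D(W)+\sqrt{\bar V}\}\big]\,d\theta .$$

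For fixed $G$ and $S$, the convex function $\|G+\theta S\|$ of $\theta$ rises through the shell at most once. Therefore the term in $D$ contributes at most one to the integral. The other term contributes at most $\omega$, by (7). Consequently

$$1/\delta\le3(2+\omega)e^{3\omega+\omega^2/2}\le e^{10+\omega^2},$$

which proves the lemma. ∎

Theorem 7 can now be proved. A majority vote on $k$ independent repetitions of a test replaces $\delta$ by at most $(4\delta)^{k/2}$. Taking $k$ to be a large absolute constant, we may assume that $\delta\le e^{-20}$ and that the probability in (A) is at least $0.99$. By Lemma 1, each test then accepts with probability at least $0.98$ under $P_0$ and under $P_{1-\gamma}$.

Put

$$c_0=\Big(2+\frac{\gamma^2}{1+\gamma}\Big)\sqrt d+C_1 .$$

By Lemma 1 the absolute constant $C_1$ can be chosen so that $P_\theta(\|W\|\ge c_0-1)\le0.01$ for both of $\theta=1\pm\gamma$. The interval $[c_0,c_0+1]$ lies in the range for which tests are given, since $\gamma^2\sqrt d$ is large. Lemma 4 will be applied twice.

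First take $\theta_0=1-\gamma$ and $\theta_1=1+2\gamma$. Then $(\theta_1+\theta_1^{-1})\sqrt d$ exceeds $c_0+1$ by at least $\gamma^2\sqrt d$, so

$$P_{\theta_1}(\|W\|\le c_0+1)\le Ce^{-\gamma^4d/C}\le\delta .$$

By Lemma 2 we may take $\bar V=1000N/(\gamma d)$. Lemma 4 gives

$$9000\,\gamma N/d\ge\tfrac12\log(1/\delta). \tag{9}$$

Secondly take $\theta_0=1+\gamma$, and suppose that

$$\gamma^{-2}e^{3+100\gamma N/d}\le\sqrt d/100 . \tag{10}$$

By Lemmas 2 and 3, each test accepts with probability at least $0.78$ under $P_{\theta_0}$, and we may take $\bar V=5\sqrt d$. The derivative of $\theta+\theta^{-1}$ is at least $\gamma$ for $\theta\ge\theta_0$. Hence Lemma 1 gives $P_{\theta_1}(\|W\|\le c_0+1)\le e^{-20}$ when $\tau=C_2/(\gamma\sqrt d)$, for a suitable absolute constant $C_2$. Lemma 4, with $e^{-20}$ in place of $\delta$, now yields

$$5C_2^2/(\gamma^2\sqrt d)\ge10 .$$

This is false when the constant in Theorem 7 is large enough. Therefore (10) fails, and so

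$$100\,\gamma N/d\ge\log(\gamma^2\sqrt d)-8\ge\tfrac14\log(\gamma^4d). \tag{11}$$

Inequalities (9) and (11) prove Theorem 7, and with it Theorem 6. ∎

## 10. Discussion

Theorems 5 and 6 determine the cost of reliable minimization of smooth strongly convex functions, to within an absolute constant, when $\kappa\ge256$ and $n\ge C\kappa^3\Gamma$. In this range it costs no more to be reliable on every function with a centre than on quadratics alone. Three further consequences may be noted.

First, the small risk of error cannot be removed cheaply. Let $\kappa=256$ and $R\le\varepsilon$. A method that is never wrong is reliable with $\delta=e^{-n/C}$, so for large $n$ it needs order $n^2$ values. For any fixed positive $\delta$, order $n\log n$ values suffice.

Secondly, if gradients are available they can replace the differences in Section 5, and $O(\sqrt\kappa\,(\Gamma+\log\kappa))$ evaluations of the function and its gradient are then enough. Such an evaluation is $n+1$ measurements, so this is also best possible in the range of Theorem 6.

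Thirdly, an estimate of $\|W\|$ with relative error $\beta=\gamma^2/30$ separates cases (A) and (B) when $\zeta$ is small. Hence, if $\beta\le1/480$ and $d\ge C\beta^{-3}\log(1/\delta)$, any estimate that achieves this accuracy with probability $1-\delta$ requires order $d\beta^{-1/2}\log(d/\delta)$ measurements. The Lanczos method with a random start attains this order (Kuczyński and Woźniakowski, 1992), so in this range it is optimal among all adaptive methods that use linear information.

Some limitations remain. The lower bound has been proved only when $n$ is large compared with $\kappa$. Some restriction is unavoidable for quadratics, which are determined by about $\frac12n^2$ values, but the one given here is unlikely to be the weakest possible. The cost of the procedure has been bounded only for smooth strongly convex functions; on others it may fail to stop, and Theorem 2 gives no rate. Finally, the differences in (3) are smaller than $L\varepsilon^2$ by a fixed power of $\delta/(n\kappa)$, so additional precision is needed. Rounding errors have not been analysed, the constants have not been optimized, and no numerical trials have been made.
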